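\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\rank}{\mathrm{rank}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rs}[1]{r\text{-}#1}
\newcommand{\lex}{\text{\rm lex-cel}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Cmp}{\mathrm{Compare}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\PPNP}{\mathrm{PP}^{\mathrm{NP}}}

\title{The Complexity of Social Rankings in Abstract Argumentation:\\
Hardness on Acyclic Frameworks of Bounded Tree-Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

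\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the cost of ranking arguments by applying a social ranking function to an extension ranking. Bengel, Buraglio, Maly and Skiba showed that the result refines skeptical and credulous acceptance whenever the function satisfies Pareto-efficiency and Independence from the worst set. For the admissible, complete, preferred, grounded and semi-stable extension rankings, we prove that comparing two arguments is $\Theta_3^p$-hard for \emph{every} function satisfying these two axioms, and that one such function attains this bound. For lex-cel the problem is $\PPNP$-complete. Both lower bounds hold on frameworks that are acyclic and have tree-depth at most $30$, although either restriction alone makes acceptance tractable. We also show that lex-cel becomes tractable on bounded treewidth, and still refines acceptance, if the extension ranking is first extended to a suitable total preorder.
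\end{abstract}

\section{Introduction}

The semantics of \citet{Dung95} sort the arguments of a debate into those that are skeptically accepted, those that are credulously accepted and those that are rejected. \emph{Argument-ranking semantics} \citep{AB13,BDKM16} make finer distinctions, but they often disagree with this classification. \citet{BBMS25} reconciled the two approaches. They start from an \emph{extension ranking} \citep{SRTHK21}, which is a preorder on all sets of arguments, and turn it into a ranking of single arguments with a \emph{social ranking function}. If this function satisfies \emph{Pareto-efficiency} and \emph{Independence from the worst set}, then the result refines Dung's classification. Their main instance is the lexicographic excellence operator, \emph{lex-cel} \citep{BLM19}.

Whether any member of this family can be computed has not been settled. Its definition mentions exponentially many sets, but so does the definition of acceptance, whose complexity is well understood \citep{DD18}. For the semantics considered here, acceptance lies within the second level of the polynomial hierarchy, where answer-set and QBF solvers apply. It takes polynomial time on acyclic frameworks, and also on frameworks of bounded treewidth \citep{Dunne07,DSW12}. The two axioms leave much freedom, so one may hope that some social ranking function preserves at least one of these three properties.

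In this paper, we show that none does, unless the polynomial hierarchy collapses. Let $\tau$ be the admissible, complete, preferred, grounded or semi-stable extension-ranking semantics, and consider the problem of deciding whether one argument is ranked strictly above another.
\begin{itemize}
\item The problem is $\Theta_3^p$-hard for every social ranking function that satisfies the two axioms. We assume neither neutrality, anonymity nor totality. There is a least such function, and for it the problem is $\Theta_3^p$-complete (Theorem~\ref{thm:all}).
\item For lex-cel the problem is $\PPNP$-complete (Theorem~\ref{thm:lex}). It therefore lies outside the polynomial hierarchy unless that hierarchy collapses.
\end{itemize}
Both lower bounds hold on frameworks that are acyclic and, at the same time, have tree-depth at most $30$ and hence treewidth at most $29$. They also hold for every other extension-ranking semantics obtained by breaking ties in the admissible one.

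An acyclic framework has a single complete extension, so the hardness cannot come from a choice among such extensions. It comes from the step that makes social ranking functions applicable to partial preorders, in which a set is graded by the longest chain of better sets above it. We show that finding such a chain amounts to choosing an order in which to add arguments. Small, otherwise unrelated parts of a framework compete for the positions in this order. This competition can express arbitrary Boolean constraints between them, without any attacks between those parts.

Sections~\ref{sec:prelim} and~\ref{sec:social} give the background and identify the least function satisfying the two axioms. Section~\ref{sec:main} proves the results above and gives two tractable cases for lex-cel: frameworks of bounded vertex integrity, and frameworks of bounded treewidth once sets are graded by counting their defects. We then discuss related work (Section~\ref{sec:related}) and open problems (Section~\ref{sec:conclusion}). Proofs that use only standard techniques are given in the appendix.

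\section{Preliminaries}\label{sec:prelim}

In this section, we recall the notions that we need from argumentation and from complexity theory. We write $E+a$ for $E\cup\{a\}$, and $\subset$ denotes proper inclusion.

\paragraph{Abstract Argumentation Frameworks}
An \emph{argumentation framework} (AF) is a finite directed graph $F=(A,R)$ of \emph{arguments} and \emph{attacks} \citep{Dung95}. Two arguments are \emph{adjacent} if one attacks the other. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by a member of $E$, and $E^-$ the set of arguments attacking a member of $E$. The set $E$ \emph{defends} $a$ if every attacker of $a$ is in $E^+$, and $\mathcal F(E)$ is the set of arguments that $E$ defends.

A set is \emph{conflict-free} if there is no attack within it, and \emph{admissible} ($ad$) if it also defends all its members. An admissible set $E$ is \emph{complete} ($co$) if $E=\mathcal F(E)$. The \emph{preferred} ($pr$) extensions are the maximal complete sets, the \emph{grounded} ($gr$) extension is the least one, and the \emph{semi-stable} ($sst$) extensions are the complete sets for which $E\cup E^+$ is maximal. Under a semantics $\sigma$, an argument is \emph{skeptically accepted}, \emph{credulously accepted} or \emph{rejected} if it lies in all, some or none of the $\sigma$-extensions.

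\paragraph{Argument-ranking Semantics}
An argument-ranking semantics assigns to each AF a preorder $\succeq$ on its arguments, with strict part $\succ$. It satisfies \emph{$\sigma$-Refinement} if skeptically accepted arguments are always strictly above all others, and credulously accepted arguments are always strictly above rejected ones.

\paragraph{Extension-ranking Semantics}
An extension-ranking semantics $\tau$ assigns to each AF a preorder $\sqsupseteq^\tau$ on the sets of its arguments. We write $\sqsupset^\tau$ for its strict part (``better than'') and $\equiv^\tau$ for its ties. The semantics of \citet{SRTHK21} are built from four kinds of defects, which we state in the form used by \citet{BBMS25}.

\begin{definition}\label{def:rankings}
Let $F=(A,R)$ be an AF and $E\subseteq A$. Let $\mathcal F^*(E)$ be the least set $X\supseteq E$ with $\mathcal F(X)\setminus E^-\subseteq X$, and put
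\begin{align*}
CF(E)&=R\cap(E\times E), & UD(E)&=E\setminus\mathcal F(E),\\
DN(E)&=\mathcal F^*(E)\setminus E, & UA(E)&=A\setminus(E\cup E^+).
\end{align*}
Each of the five \emph{standard} extension-ranking semantics associates a \emph{defect tuple} with $E$:
\begin{align*}
\rs{ad}&: (CF(E),UD(E)), & \rs{gr}&: (CF(E),UD(E),DN(E),E),\\
\rs{co}&: (CF(E),UD(E),DN(E)), & \rs{sst}&: (CF(E),UD(E),DN(E),UA(E)),\\
\rs{pr}&: (CF(E),UD(E),A\setminus E).
\end{align*}
We have $E\sqsupseteq^\tau E'$ iff the two tuples are equal or, at the first position where they differ, the entry of $E$ is a subset of the entry of $E'$.
\end{definition}

The maximal sets of $\rs{\sigma}$ are exactly the $\sigma$-extensions \citep{SRTHK21}. This property is called \emph{$\sigma$-generalisation}. Our lower bounds use only the following feature of the five standard semantics.

\begin{definition}
An extension-ranking semantics $\tau$ is \emph{admissibility-based} if, in every AF and for all sets with $E\not\equiv^{\rs{ad}}E'$, we have $E\sqsupseteq^\tau E'$ iff $E\sqsupseteq^{\rs{ad}}E'$.
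\end{definition}
In words, $\tau$ may break the ties of $\rs{ad}$ in any way, but it changes nothing else.

\paragraph{Complexity}
The class $\Theta_3^p$ consists of the problems decidable in polynomial time with one round of parallel queries to a $\Sigma_2^p$ oracle \citep{Wagner90}. It contains $\Sigma_2^p\cup\Pi_2^p$. A problem is in $\PPNP$ if some nondeterministic polynomial-time machine with a SAT oracle has more accepting than rejecting paths exactly on the yes-instances. Hardness always refers to polynomial-time many-one reductions.

Graph parameters of an AF refer to its underlying undirected graph. An AF has \emph{tree-depth} at most $c$ if its arguments can be arranged in a rooted forest with at most $c$ levels in which every attack joins an ancestor and a descendant. Its treewidth is then less than $c$.

\section{Social Ranking}\label{sec:social}

A \emph{social ranking function} $\xi$ maps each preorder $\sqsupseteq$ on the subsets of a finite set $S$ to a preorder on $S$. For an extension-ranking semantics $\tau$, the argument-ranking semantics $\xi_\tau$ applies $\xi$ to $\sqsupseteq^\tau$. The next two definitions follow \citet{BBMS25}.

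\begin{definition}
The \emph{rank} of $X\subseteq S$ is the largest $k$ for which there is a chain $X_1\sqsupset\dots\sqsupset X_k=X$. For $a\in S$, let $a_k$ be the number of sets of rank $k$ that contain $a$. The function \emph{lex-cel} has $a\succeq b$ iff $(a_1,a_2,\dots)$ is lexicographically at least $(b_1,b_2,\dots)$.
\end{definition}

\begin{example}\label{ex:path}
Consider the AF $a\to b\to c$ under $\rs{ad}$. The admissible sets $\emptyset$, $\{a\}$ and $\{a,c\}$ have rank $1$. The sets $\{b\}$ and $\{c\}$ have rank $2$, the sets $\{a,b\}$ and $\{b,c\}$ have rank $3$, and $\{a,b,c\}$ has rank $4$. The vectors of $a$, $c$ and $b$ are $(2,0,1,1)$, $(1,1,1,1)$ and $(0,1,2,1)$. So lex-cel gives $a\succ c\succ b$.
\end{example}

\begin{definition}
A social ranking function satisfies the respective axiom if the following holds for every preorder $\sqsupseteq$ and all $a,b\in S$.
\begin{description}
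\item[Pareto-efficiency.] If $\rank(Z+a)\le\rank(Z+b)$ for all $Z\subseteq S\setminus\{a,b\}$, and the inequality is strict for some such $Z$, then $a\succ b$.
\item[Independence from the worst set.] Let $w$ be the largest rank in $\sqsupseteq$. Let $\sqsupseteq^*$ be a preorder in which the sets of rank less than $w$ keep their rank and all other sets have rank at least $w$. If $a\succ b$ for $\sqsupseteq$, then $a\succ b$ for $\sqsupseteq^*$.
\end{description}
\end{definition}

\citet{BBMS25} prove that lex-cel satisfies both axioms. They also prove that $\xi_\tau$ satisfies $\sigma$-Refinement whenever $\xi$ satisfies both axioms and $\tau$ satisfies $\sigma$-generalisation.

To treat all these functions at once, we isolate the comparisons that the axioms force.

\begin{definition}[Truncated Pareto function]
Let $\rank_k(X)=\min(\rank(X),k)$. Write $a\unrhd_k b$ if $\rank_k(Z+a)\le\rank_k(Z+b)$ for all $Z\subseteq S\setminus\{a,b\}$, and write $a\rhd_k b$ if $a\unrhd_k b$ holds but $b\unrhd_k a$ does not. The function $\TP$ has $a\succeq b$ iff $a=b$ or $a\rhd_k b$ for some $k\geq 1$.
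\end{definition}

\begin{proposition}\label{prop:least}
$\TP$ is a social ranking function that satisfies Pareto-efficiency and Independence from the worst set, and it has $a\succ b$ iff $a\rhd_k b$ for some $k$. In that case $a\succ b$ also holds under every other function satisfying the two axioms.
\end{proposition}

\section{Computing Argument-ranking Semantics Defined via Social Rankings}\label{sec:main}

For a social ranking function $\xi$ and an extension-ranking semantics $\tau$, let $\Cmp(\xi,\tau)$ be the following problem: given an AF and two of its arguments $a$ and $b$, decide whether $a\succ b$ under $\xi_\tau$. We address two questions.
\begin{description}
\item[RQ1] How hard is $\Cmp(\xi,\tau)$ for lex-cel, and how easy can it be for any $\xi$ that satisfies the two axioms?
\item[RQ2] Which restrictions on the AF make the problem tractable?
\end{description}
We first express ranks as optimal sums along chains. We then encode optimisation problems in such sums, and build two arguments whose comparison reveals the optimal solutions.

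\subsection{Ranks and Cores}

Fix an AF and an admissibility-based $\tau$.

\begin{definition}
The \emph{core} of a set $E$ is the set $\core(E)$ of endpoints of attacks within $E$. A set $K$ is \emph{a core} if $\core(K)=K$. The \emph{block} of a core $K$ consists of all sets whose core is $K$.

The \emph{height} $h(K)$ is the largest number of sets in a $\sqsupset^\tau$-chain within the block of $K$. The \emph{position} $\pos(E)$ is the largest number of sets in such a chain that lies in the block containing $E$ and ends in $E$. Finally,
\[
\base(K)=\max\Big\{\sum_{i=0}^{r-1}h(K_i)\ \Big|\ \emptyset=K_0\subset K_1\subset\dots\subset K_r=K\text{ are cores}\Big\}.
\]
\end{definition}

The block of $K$ consists of the sets $K\cup I$, where $I$ is a conflict-free set of arguments that are neither in $K$ nor adjacent to a member of $K$.

\begin{lemma}\label{lem:rank}
Every set $E$ satisfies $\rank(E)=\base(\core(E))+\pos(E)$.
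\end{lemma}
\begin{proof}
We have $CF(E)\subseteq CF(E')$ iff $\core(E)\subseteq\core(E')$. So for sets with different cores, $E\sqsupset^\tau E'$ holds iff $\core(E)\subset\core(E')$. A chain ending in $E$ therefore passes through the blocks of an increasing sequence of cores. It has at most $\pos(E)$ sets in the last block and at most $h(K)$ sets in the block of any earlier core $K$. Conversely, longest chains in the blocks of any increasing sequence of cores can be concatenated.
\end{proof}

\begin{example}
In Example~\ref{ex:path}, the block of $\emptyset$ has height $2$ and the block of $\{a,b\}$ has height $1$. The chain $\emptyset\subset\{a,b\}\subset\{a,b,c\}$ is optimal, so $\rank(\{a,b,c\})=(2+1)+1=4$.
\end{example}

\subsection{From Optimisation Problems to Orderings}

Both lower bounds start from optimisation problems of the following kind.

\begin{definition}
A \emph{cost family} assigns to each input string $\iota$ a set $U$ of Boolean variables, a variable $s_0\in U$, a number $q$ and a function $f_\iota:\{0,1\}^U\to\{0,\dots,q\}$. We require that $U$, $s_0$ and $q$ (in unary) are computable in polynomial time, and that the set of triples $(\iota,\alpha,k)$ with $f_\iota(\alpha)\ge k$ is in $\NP$.
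\end{definition}

We use a normal form for such functions.

\begin{definition}
A \emph{constraint system} $\Phi$ has a non-empty set $U$ of \emph{outer} variables, a set of \emph{inner} variables, and constraints $C_1,\dots,C_m$ with positive integer multiplicities $\lambda_1,\dots,\lambda_m$ given in unary. A constraint is a triple of \emph{entries}. Each entry belongs to one variable $s$ and is $s$, $\neg s$ or the constant $0$. Between one and three entries belong to each variable. A constraint is \emph{satisfied} if its entries do not all have the same value.

For $\alpha\in\{0,1\}^U$, let $\val(\alpha)$ be the largest total multiplicity of the constraints satisfied by an extension of $\alpha$ to all variables.
\end{definition}

\begin{lemma}\label{lem:encode}
For every cost family, one can compute from $\iota$ in polynomial time a constraint system with outer variables $U$ such that $\val(\alpha)-f_\iota(\alpha)$ does not depend on $\alpha$.
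\end{lemma}

Fix a constraint system $\Phi$ and put
\[
n=9m,\qquad \Lambda=\max_j\lambda_j,\qquad \delta=5\Lambda m,\qquad W=2n^2\delta+1,\qquad o_j=W+5\Lambda(j-1).
\]
For each variable $s$ and each $\beta\in\{0,1\}$ we create a set $J(s,\beta)$ of weighted \emph{tokens}. These sets are pairwise disjoint. Each entry that belongs to $s$ contributes three tokens to $J(s,\beta)$. If the entry lies in $C_j$, their weights are
\[
\begin{array}{llll}
o_j, & o_j+3\lambda_j, & o_j+3\lambda_j & \text{if the entry has value $0$ when $s=\beta$,}\\[2pt]
o_j+\lambda_j, & o_j+\lambda_j, & o_j+4\lambda_j & \text{if the entry has value $1$ when $s=\beta$.}
\end{array}
\]
All weights lie in $[W,W+\delta]$. The sets $J(s,0)$ and $J(s,1)$ have the same size $n_s\le 9$ and the same total weight $T_s$, and $\sum_s n_s=n$. Let $T=\sum_sT_s$.

We list each $J(s,\beta)$ in a fixed order of non-increasing weight. For a set $Y$ of tokens, let $P_{s,\beta}(Y)$ be the weight of the longest initial segment of this list that is contained in $Y$.

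For $\alpha\in\{0,1\}^U$, let $B_\alpha(s)$ be $\{\alpha(s)\}$ if $s$ is outer and $\{0,1\}$ if $s$ is inner. Define
\[
J_\alpha=\bigcup_s\ \bigcup_{\beta\in B_\alpha(s)}J(s,\beta),
\qquad
g_\alpha(Y)=\sum_s\ \max_{\beta\in B_\alpha(s)}P_{s,\beta}(Y).
\]
The size $N=|J_\alpha|$ does not depend on $\alpha$, and $n\le N\le 2n$. Let
\[
G(\alpha)=\max\Big\{\sum_{i=1}^N g_\alpha(Y_i)\ \Big|\ \emptyset=Y_0\subset Y_1\subset\dots\subset Y_N=J_\alpha\Big\}.
\]
In words, we choose an ordering of the tokens and add up the values of its prefixes. Each summand of $g_\alpha$ involves the tokens of just one variable. Nevertheless, the optimal ordering solves the whole constraint system.

\begin{lemma}\label{lem:order}
The number $G(\alpha)-4\val(\alpha)$ does not depend on $\alpha$.
\end{lemma}
\begin{proof}
Let $\gamma$ extend $\alpha$ to all variables, and let $M_\gamma=\bigcup_sJ(s,\gamma(s))$. This set has $n$ tokens, with weights $\omega_1\ge\dots\ge\omega_n$, say. Let $D(\gamma)=\sum_{r=1}^n(n-r)\omega_r$. This is the sum, over all unordered pairs of tokens in $M_\gamma$, of the larger of the two weights.

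First, consider the chains with $Y_n=M_\gamma$. For $i\le n$, the value $g_\alpha(Y_i)$ is at most the weight of $Y_i$, and thus at most $\omega_1+\dots+\omega_i$. Equality holds for all these $i$ if we add the tokens by non-increasing weight, respecting the order of each list. For $i\ge n$ we have $g_\alpha(Y_i)=T$. So the best such chain has the value
\begin{equation}\label{eq:pure}
\sum_{r=1}^n(N-r+1)\,\omega_r=(N-n+1)T+D(\gamma).
\end{equation}
As all weights are at least $W$, this value is at least $W\sum_{i=1}^N\min(i,n)$.

Next, we show that every other chain is worse. Let
\[
\mu(Y)=\sum_s\max_{\beta\in B_\alpha(s)}|Y\cap J(s,\beta)|.
\]
Then $\mu(Y_i)\le\min(i,n)$ and $g_\alpha(Y_i)\le(W+\delta)\mu(Y_i)\le W\mu(Y_i)+n\delta$. If $\mu(Y_n)=n$, then $Y_n$ contains a whole set $J(s,\beta)$ with $\beta\in B_\alpha(s)$ for every $s$. Since $|Y_n|=n$, it then equals some $M_\gamma$. Otherwise $\mu(Y_n)\le n-1$, and the value of the chain is at most
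\[
W\sum_{i=1}^N\min(i,n)-W+Nn\delta<W\sum_{i=1}^N\min(i,n).
\]
Hence $G(\alpha)$ is the maximum of (\ref{eq:pure}) over all $\gamma$ extending $\alpha$.

Finally, we compute $D(\gamma)$. The constraint $C_j$ contributes nine tokens to $M_\gamma$, whose total weight $9o_j+18\lambda_j$ does not depend on $\gamma$. They are heavier than all tokens of earlier constraints. So the pairs of tokens from different constraints contribute a constant.

For the pairs within $C_j$, subtract $o_j$ from each weight and divide by $\lambda_j$. Each of the three entries then gives the triple $(0,3,3)$ or $(1,1,4)$. The three pairs inside a triple contribute $9$ in both cases. The nine pairs between two triples contribute
\[
\begin{array}{ll}
8\cdot3=24 & \text{for $(0,3,3)$ and $(0,3,3)$,}\\
4\cdot1+5\cdot4=24 & \text{for $(1,1,4)$ and $(1,1,4)$,}\\
6+10+10=26 & \text{for $(0,3,3)$ and $(1,1,4)$.}
\end{array}
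\]
A satisfied constraint has exactly two pairs of entries with different values, and an unsatisfied one has none. So satisfying $C_j$ adds exactly $4\lambda_j$. Thus $D(\gamma)$ is a constant plus four times the total multiplicity satisfied by $\gamma$. Maximising over $\gamma$ proves the lemma.
\end{proof}

\subsection{From Orderings to Argumentation Frameworks}

We now build an AF in which the tokens are arguments. Additional arguments, called counters, make the heights of blocks equal to the values of $g_\alpha$ up to a constant. The arguments $x$ and $y$ that we will compare have the same neighbours apart from each other. They differ in how they help to defend an argument $p$, and guards ensure that this matters only in sets that contain some $J_\alpha$.

\begin{definition}\label{def:af}
Let $s_0$ be an outer variable of $\Phi$, and let $e$ be the first token of $J(s_0,0)$. The AF $F_\Phi=(A,R)$ has the following arguments:
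\begin{itemize}
\item all tokens, and ten \emph{special} arguments $z,d,t,t',u_1,u_2,u_3,p,x,y$;
\item a \emph{counter} $c_{s,\beta,\ell}$ for each variable $s$, each $\beta\in\{0,1\}$ and each $1\le\ell\le T_s$;
\item for each inner variable $s$, one \emph{guard} for each token in $J(s,0)\cup J(s,1)$;
\item for each outer variable $s$, one \emph{guard} for each pair of tokens in $J(s,0)\times J(s,1)$.
\end{itemize}
Its attacks are exactly the following.
\begin{enumerate}
\item $z$ attacks $d$, $t$, $x$, $y$, all tokens and all counters.
\item The $i$-th token of $J(s,\beta)$ attacks $c_{s,\beta,\ell}$ iff $\ell$ exceeds the total weight of the first $i-1$ tokens of $J(s,\beta)$. If $s$ is inner, then $c_{s,0,\ell}$ attacks $c_{s,1,\ell}$.
\item Each guard is attacked by the one or two tokens for which it was created, and it attacks $t$ and $p$.
\item All tokens attack $t$. The argument $t$ attacks $t'$ and $p$, and $t'$ attacks $p$.
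\item $d$ attacks $u_1$ and $u_2$; $e$ attacks $u_1$ and $u_3$; $x$ attacks $u_2$ and $u_3$. Each $u_i$ attacks $p$.
\item $d$, $u_1$, $u_2$ and $u_3$ attack all counters.
\item $x$ attacks $p$ and all counters. It is attacked by $t$, $t'$, $u_1$, all tokens and all guards.
\item $y$ is attacked by every argument other than $d$ and $y$.
\end{enumerate}
\end{definition}

Observe that each of $x$ and $y$ is adjacent to every other argument except $d$. The argument $t$ is adjacent to every other argument except $d,u_1,u_2,u_3$ and the counters.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] $F_\Phi$ is computable in polynomial time, is acyclic, and has tree-depth at most $30$.
\item[(ii)] No set defends $d$, $t$, $x$, $y$, a token or a counter. No set without $z$ defends $u_1$, $u_2$ or $u_3$.
\item[(iii)] A set $E$ defends $p$ iff $J_\alpha+t\subseteq E$ for some $\alpha$ and $E$ contains at least two of $d,e,x$.
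\end{enumerate}
\end{lemma}
\begin{proof}
(i) The multiplicities are given in unary, so all $T_s$ are polynomially bounded. Every attack goes forward in the order
\[
z,\ d,\ \text{tokens},\ \text{guards},\ t,\ t',\ u_1,\ x,\ u_2,\ u_3,\ p,\ \text{all }c_{s,0,\ell},\ \text{all }c_{s,1,\ell},\ y.
\]
After deleting the ten special arguments, each connected component belongs to a single variable and so has at most $18$ tokens. After deleting the tokens too, each component has at most two arguments. Hence the tree-depth is at most $10+18+2$.

(ii) The arguments in the first list are attacked by $z$, which is unattacked. Each $u_i$ is attacked by $d$ or $e$, and $z$ is the only attacker of $d$ and of $e$.

(iii) The attackers of $p$ are the guards and $t',u_1,u_2,u_3,t,x$. The set $E$ attacks all guards of an inner variable iff it contains all tokens of that variable. It attacks all guards of an outer variable $s$ iff it contains $J(s,0)$ or $J(s,1)$. So it attacks all guards iff it contains some $J_\alpha$, and in that case it also attacks $t$ and $x$. It attacks $t'$ iff $t\in E$. The sets of attackers of $u_1,u_2,u_3$ are the three two-element subsets of $\{d,e,x\}$, and $E$ meets all of them iff it contains at least two of $d,e,x$.
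\end{proof}

Let $Q_\alpha=J_\alpha\cup\{t,p\}$, and call a set \emph{critical} if it contains some $Q_\alpha$. In the next two lemmas, $\tau$ is any admissibility-based semantics. The first one locates the difference between $x$ and $y$.

\begin{lemma}\label{lem:blocks}
Let $K\subseteq A\setminus\{x,y\}$. Then $K+x$ is a core iff $K+y$ is a core. Suppose that both are, and let $a\in\{x,y\}$.
\begin{enumerate}
\item[(i)] If $d$ is in $K$ or adjacent to a member of $K$, then the block of $K+a$ contains only $K+a$.
\item[(ii)] Otherwise the block consists of $K+a$ and $K+a+d$. These two sets are incomparable if $K$ is critical and $K+a$ contains exactly one of $e$ and $x$. In all other cases $K+a\sqsupset^\tau K+a+d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $a$ is adjacent to every other argument except $d$, only the comparison in (ii) needs proof. We have $d\in UD(K+a+d)$ and $d\notin K+a$. So $\rs{ad}$ decides the comparison, and $K+a+d\not\sqsupseteq^\tau K+a$. The sets are incomparable if adding $d$ defends a previously undefended member of $K+a$, and otherwise $K+a$ is strictly better.

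The argument $d$ attacks only $u_1$, $u_2$ and counters. These attack only $p$, $x$, $y$ and counters. By Lemma~\ref{lem:basic}(ii), the only argument that can become defended is $p$. By Lemma~\ref{lem:basic}(iii), $p$ lies in $K$ and becomes defended iff $K$ is critical and $K+a$ contains exactly one of $e$ and $x$.
\end{proof}

The second lemma shows that longest chains solve the ordering problem.

\begin{lemma}\label{lem:base}
There is a number $C$ such that $\base(Q_\alpha+a)=C+G(\alpha)$ for all $\alpha\in\{0,1\}^U$ and $a\in\{x,y\}$.
\end{lemma}
\begin{proof}
The attacks within $Q_\alpha$ form a star with centre $t$. So the non-empty cores contained in $Q_\alpha$ are the subsets that contain $t$ and at least one more argument. Let $K$ be such a core and put $Y=J_\alpha\setminus K$ and $H=\sum_{s\in U}T_s$. Note that $H\ge4$. We claim that
\begin{equation}\label{eq:height}
h(K)=1+H+g_\alpha(Y).
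\end{equation}

Write the members of the block as $K\cup I$ with $I\cap K=\emptyset$. As $t\in K$, the set $I$ contains only counters and arguments among $d,u_1,u_2,u_3$. By Lemma~\ref{lem:basic}(ii), $UD(K\cup I)\setminus K=I$. So $\rs{ad}$ has no ties between distinct members of the block, and $K\cup I\sqsupset^\tau K\cup I'$ implies $I\subset I'$. If $I$ and $I'$ consist of counters, then the converse holds too, because counters attack no attacker of a member of $K$. If $I$ contains one of $d,u_1,u_2,u_3$, then it contains no counter, so $|I|\le4$.

Call a counter \emph{free} if it is not adjacent to a member of $K$. For $\beta\in B_\alpha(s)$, the counter $c_{s,\beta,\ell}$ is free iff $\ell\le P_{s,\beta}(Y)$. For outer $s$ and $\beta\ne\alpha(s)$, all $T_s$ counters $c_{s,\beta,\ell}$ are free. The only attacks between counters join $c_{s,0,\ell}$ and $c_{s,1,\ell}$ for inner $s$. So a largest conflict-free set of free counters has $T_s+P_{s,\alpha(s)}(Y)$ members for each outer $s$ and $\max(P_{s,0}(Y),P_{s,1}(Y))$ members for each inner $s$. Its size is $H+g_\alpha(Y)\ge4$, so no set $I$ is larger. Adding its members one at a time gives a longest chain in the block. This proves (\ref{eq:height}).

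Now consider a chain of cores from $\emptyset$ to $Q_\alpha+a$. Its intermediate members have distinct sizes between $2$ and $N+2$. Those containing $a$ have height at most $2$ by Lemma~\ref{lem:blocks}. Those not containing $a$ can be extended to a chain of cores inside $Q_\alpha$ with one member of each size $2,\dots,N+2$, and all members of that chain have height at least $2$. So an optimal chain can be obtained by adding the elements of $J_\alpha+p$ to $t$ one at a time, and adding $a$ last.

Since $g_\alpha$ is monotone, (\ref{eq:height}) shows that we may add $p$ first. The sets $J_\alpha\setminus K$ then run through an arbitrary chain $J_\alpha=Y_N\supset\dots\supset Y_0=\emptyset$. As $g_\alpha(\emptyset)=0$, we obtain
\[
\base(Q_\alpha+a)=h(\emptyset)+(N+1)(1+H)+G(\alpha).\qedhere
\]
\end{proof}

The number $C$ may depend on $\tau$, but our reductions never need to compute it. We can now state the result from which both lower bounds follow.

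\begin{theorem}\label{thm:embed}
For every cost family, one can compute from $\iota$ in polynomial time an acyclic AF $(A,R)$ of tree-depth at most $30$ and arguments $x,y\in A$ with the following property. There are pairwise distinct sets $Z_\alpha\subseteq A\setminus\{x,y\}$, one for each $\alpha\in\{0,1\}^U$, and for every admissibility-based $\tau$ there is a number $k$, such that:
\begin{enumerate}
\item[(i)] if $\alpha$ minimises $f_\iota$, then
\[
\big(\rank(Z_\alpha+x),\ \rank(Z_\alpha+y)\big)=
\begin{cases}(k,\,k+1)&\text{if }\alpha(s_0)=1,\\ (k+1,\,k)&\text{if }\alpha(s_0)=0;\end{cases}
\]
\item[(ii)] every set $Z\subseteq A\setminus\{x,y\}$ not covered by (i) satisfies $\rank_{k+1}(Z+x)=\rank_{k+1}(Z+y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:encode}, the AF $F_\Phi$, and $Z_\alpha=Q_\alpha+d$. Let $k_\alpha=\base(Q_\alpha+a)+1$, which is the same for $a=x$ and $a=y$. By Lemmas~\ref{lem:encode}, \ref{lem:order} and~\ref{lem:base}, the number $k_\alpha-4f_\iota(\alpha)$ does not depend on $\alpha$. Let $k=\min_\alpha k_\alpha$. Then $k_\alpha=k$ iff $\alpha$ minimises $f_\iota$. Let $Z\subseteq A\setminus\{x,y\}$. We distinguish four cases and compute ranks by Lemma~\ref{lem:rank}.

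\emph{Case 1: $Z\subseteq\{d\}$.} The only conflict-free sets containing $x$ or $y$ are $\{x\}$, $\{x,d\}$, $\{y\}$ and $\{y,d\}$. Each of them satisfies $UD(E)=E$. So none is tied with another set under $\rs{ad}$, and $\rs{ad}$ decides all comparisons that involve them. Exchanging $x$ and $y$ therefore preserves $\sqsupseteq^\tau$ on the block of $\emptyset$. Hence $\rank(Z+x)=\rank(Z+y)$.

\emph{Case 2: $Z\not\subseteq\{d\}$ and $Z$ is not critical.} The cores of $Z+x$ and $Z+y$ are $K+x$ and $K+y$ for the same $K\subseteq Z$. Replacing $x$ by $y$ maps the chains of cores ending in $K+x$ bijectively to those ending in $K+y$. No subset of $K$ is critical. So by Lemma~\ref{lem:blocks} this map preserves all heights, and $\pos(Z+x)=\pos(Z+y)$. Again the two ranks are equal.

\emph{Case 3: $Z\supseteq Q_\alpha$ for some $\alpha$, and $Z\notin\{Q_\alpha,Z_\alpha\}$.} For both $a\in\{x,y\}$, the core of $Z+a$ properly contains $Q_\alpha+a$. Thus
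\[
\rank(Z+a)\ge\base(Q_\alpha+a)+h(Q_\alpha+a)+1\ge k+1,
\]
and both truncated ranks are $k+1$.

\emph{Case 4: $Z\in\{Q_\alpha,Z_\alpha\}$ for some $\alpha$.} No member of $Q_\alpha$ is adjacent to $d$, so Lemma~\ref{lem:blocks}(ii) applies. It gives $\rank(Q_\alpha+x)=\rank(Q_\alpha+y)=k_\alpha$. Moreover, $\rank(Z_\alpha+a)$ is $k_\alpha$ if $Q_\alpha+a$ contains exactly one of $e$ and $x$, and it is $k_\alpha+1$ otherwise. We have $e\in Q_\alpha$ iff $\alpha(s_0)=0$. So the smaller rank belongs to $Z_\alpha+x$ if $\alpha(s_0)=1$, and to $Z_\alpha+y$ if $\alpha(s_0)=0$. If $\alpha$ minimises $f_\iota$, this is (i). Otherwise $k_\alpha\ge k+1$, and both truncated ranks are $k+1$.
\end{proof}

In words, $x$ and $y$ cannot be told apart before rank $k$. At rank $k$, each minimiser of $f_\iota$ gives an advantage to one of them, and its bit $s_0$ says to which.

\subsection{The Complexity of Social Ranking Argument-ranking Semantics}

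We can now answer RQ1. We start with the whole family.

\begin{theorem}\label{thm:all}
Let $\tau$ be admissibility-based, and let $\xi$ satisfy Pareto-efficiency and Independence from the worst set. Then $\Cmp(\xi,\tau)$ is $\Theta_3^p$-hard, even on acyclic AFs of tree-depth at most $30$. For each of the five standard semantics $\tau$, the problem $\Cmp(\TP,\tau)$ is $\Theta_3^p$-complete.
\end{theorem}
\begin{proof}
Consider a polynomial-time machine that, on input $\iota$, asks the parallel queries $\exists\vec v_i\,\forall\vec w_i\,\varphi_i$ for $i=1,\dots,r$ and then accepts or rejects. We may assume that it halts in polynomial time for any list of answers. Let an assignment $\alpha$ consist of bits $\theta_1,\dots,\theta_r$, values for all $\vec v_i$, and the bit $s_0$. Call $\alpha$ \emph{valid} if
\begin{itemize}
\item the chosen values make $\forall\vec w_i\,\varphi_i$ true for every $i$ with $\theta_i=1$, and
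\item $\alpha(s_0)=1$ iff the machine accepts when it receives the answers $\theta_1,\dots,\theta_r$.
\end{itemize}
Let $f_\iota(\alpha)=r-\sum_i\theta_i$ if $\alpha$ is valid, and $f_\iota(\alpha)=r+1$ otherwise. Validity is in $\coNP$, so this is a cost family.

A valid assignment has $\theta_i=1$ only for true queries, and some valid assignment has $\theta_i=1$ for all true queries. So every minimiser carries the correct answers, and its bit $s_0$ is the output of the machine. In the AF of Theorem~\ref{thm:embed} we thus have $x\rhd_{k+1}y$ if the machine accepts, and $y\rhd_{k+1}x$ if it rejects. By Proposition~\ref{prop:least}, $\xi_\tau$ has $x\succ y$ in the first case and $y\succ x$ in the second. This proves hardness.

Now let $\tau$ be standard. Along a $\sqsupset^\tau$-chain, the vector of the sizes of the entries of the defect tuple increases lexicographically. So all ranks are at most
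\begin{equation}\label{eq:L}
L=(|R|+1)(|A|+1)^3.
\end{equation}
Two sets can be compared in polynomial time. Hence the statement $\rank(E)\ge j$ is in $\NP$, with a chain as its witness. The relation $a\unrhd_k b$ says that, for all $Z\subseteq A\setminus\{a,b\}$ and all $j\le k$, if $\rank(Z+a)\ge j$ then $\rank(Z+b)\ge j$. This is a $\Pi_2^p$ statement. Asking in parallel whether $a\unrhd_k b$ and whether $b\unrhd_k a$, for all $k\le L$, decides $\Cmp(\TP,\tau)$.
\end{proof}

Lex-cel also decides the instances in which the minimisers disagree, and it does so by majority. This raises its complexity further.

\begin{theorem}\label{thm:lex}
For every admissibility-based $\tau$, the problem $\Cmp(\lex,\tau)$ is $\PPNP$-hard, even on acyclic AFs of tree-depth at most $30$. For each of the five standard semantics it is $\PPNP$-complete.
\end{theorem}
\begin{proof}
Consider a nondeterministic polynomial-time machine with a SAT oracle. By doubling every path and adding one rejecting path, we may assume that its numbers of accepting and rejecting paths are never equal.

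Let an assignment $\alpha$ consist of the bit $s_0$ and a \emph{record}, written in a unique encoding of fixed polynomial length. A record lists nondeterministic choices, oracle answers, and a truth assignment for each positive answer. Call $\alpha$ \emph{valid} if
\begin{itemize}
\item the record describes a complete run on $\iota$, and $\alpha(s_0)=1$ iff this run accepts;
\item each query that is answered negatively is unsatisfiable; and
\item for each query that is answered positively, the record gives its lexicographically first model.
\end{itemize}
Validity is in $\coNP$, and the valid assignments correspond bijectively to the paths of the machine. Let $f_\iota(\alpha)$ be $0$ if $\alpha$ is valid and $1$ otherwise. This is a cost family whose minimisers are the valid assignments.

Apply Theorem~\ref{thm:embed}. Sets containing both $x$ and $y$ count equally for both, so $x_i-y_i$ is the number of $Z\subseteq A\setminus\{x,y\}$ with $\rank(Z+x)=i$ minus the number with $\rank(Z+y)=i$. This difference is $0$ for $i<k$. For $i=k$ it is the number of accepting paths minus the number of rejecting paths, which is not $0$. So $x\succ y$ iff most paths accept.

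For membership, let $\tau$ be standard, take $L$ from (\ref{eq:L}), and put $B=2^{|A|}$. All counts $a_i$ and $b_i$ are less than $B$. Therefore $a\succ b$ iff
\[
\sum_{E\ni a}B^{L-\rank(E)}>\sum_{E\ni b}B^{L-\rank(E)}.
\]
A machine guesses one side of this inequality and a set $E$ occurring in that sum. It computes $\rank(E)$ with its oracle and branches into $B^{L-\rank(E)}$ paths. These accept if the left side was chosen and reject otherwise.
\end{proof}

Both reductions always produce $x\succ y$ or $y\succ x$, so the lower bounds also apply to deciding $a\succeq b$.

\begin{corollary}
Suppose that the polynomial hierarchy does not collapse, and let $\tau$ be admissibility-based. Then the following hold, even on acyclic AFs of tree-depth at most $30$.
\begin{enumerate}
\item[(i)] For no $\xi$ satisfying the two axioms is $\Cmp(\xi,\tau)$ in $\Sigma_2^p\cup\Pi_2^p$.
\item[(ii)] $\Cmp(\lex,\tau)$ is not in the polynomial hierarchy.
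\end{enumerate}
\end{corollary}
\begin{proof}
A $\Theta_3^p$-hard problem in $\Sigma_2^p\cup\Pi_2^p$ would give $\Sigma_2^p=\Pi_2^p$. The polynomial hierarchy is contained in $\mathrm P^{\mathrm{PP}}$ \citep{Toda91}, so a $\PPNP$-hard problem in some $\Sigma_i^p$ would collapse it to $\mathrm P^{\Sigma_i^p}$.
\end{proof}

\subsection{Tractable Cases}

For RQ2, we have seen that acyclicity and bounded tree-depth do not suffice. The stronger restriction to bounded \emph{vertex integrity} does suffice for lex-cel.

\begin{proposition}\label{prop:vi}
Fix a standard semantics $\tau$ and a number $c$. Then $\Cmp(\lex,\tau)$ is decidable in polynomial time on the AFs in which deleting at most $c$ arguments leaves only connected components with at most $c$ arguments.
\end{proposition}

Tractability on bounded treewidth can be recovered as well, if we change how incomparable sets are graded.

\begin{definition}
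Let $\tau$ be standard. The \emph{key} of a set is $(0)$ if the set is $\sqsupseteq^\tau$-maximal. Otherwise it is $1$ followed by the sizes of the entries of its defect tuple. The extension-ranking semantics $\tau^\#$ has $E\sqsupseteq E'$ iff the key of $E$ is lexicographically at most the key of $E'$.
\end{definition}

\begin{proposition}\label{prop:tw}
Let $\tau=\rs{\sigma}$ be standard. Then $\tau^\#$ yields total preorders that keep all strict comparisons and all ties of $\tau$ and have the same maximal sets. The semantics $\lex_{\tau^\#}$ satisfies $\sigma$-Refinement, and $\Cmp(\lex,\tau^\#)$ is decidable in polynomial time on every class of AFs of bounded treewidth.
\end{proposition}

So on bounded treewidth the hardness is not forced by the refinement property, nor by the counting in lex-cel. It arises from grading a partial preorder by longest chains.

\section{Related Work}\label{sec:related}

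The closest work is that of \citet{BBMS25}. It introduces the semantics studied here, the rank of a set, and the rank-based form of the two axioms, but it does not consider complexity. Lex-cel and Independence from the worst set are due to \citet{BLM19}. Our relations $\unrhd_k$ are instances of the desirability relation of cooperative game theory, whose role in social ranking is studied by \citet{AFM25}. \citet{FM26} give exponential-time methods for computing lex-cel on monotonic total preorders that are described by minimal coalitions. Their input lists the coalitions that generate each level, whereas here the levels must be derived from an AF. Comparing defects by their number, as $\tau^\#$ does, is also considered by \citet{SRTHK25}.

The complexity of acceptance is surveyed by \citet{DD18}, and that of counting extensions is studied by \citet{FHM24}. Counting extensions gives the first entry of the lex-cel vector. It takes polynomial time on bounded treewidth, so it cannot account for our lower bounds. Hardness on tree-like attack graphs is known for value-based argumentation \citep{Dunne07,KOS11}, where the input also assigns values to the arguments. Our input is the attack graph alone.

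Deriving computational hardness from axioms goes back to \citet{BTT89}, who combine the hardness of Kemeny's rule with its axiomatic characterisation. In Theorem~\ref{thm:all} the axioms do not determine the rule, and the reduction uses only the comparisons on which all the rules agree.

Several ingredients of our proofs are standard. These are the not-all-equal normal form \citep{Schaefer78}, recovering oracle answers by maximising the number of positive ones \citep[see][]{Wagner90}, and counting oracle computations through lexicographically first witnesses \citep[see][]{HV95}. Encoding cuts by orderings goes back to \citet{GJS76}, whose reduction builds the cut instance into the graph. In Lemma~\ref{lem:order} only the weights record which variables share a constraint, and this keeps the tree-depth bounded. Proposition~\ref{prop:vi} uses the usual grouping of components by type \citep[see][]{GHKKO22}.

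\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of comparing arguments by social rankings over the five standard extension-ranking semantics. Under Pareto-efficiency and Independence from the worst set, the lowest attainable complexity is $\Theta_3^p$-completeness, and lex-cel is $\PPNP$-complete. The choice among the five semantics makes no difference, and neither does a restriction to acyclic frameworks of tree-depth at most $30$. Grading sets by the number of their defects keeps the refinement property and makes lex-cel tractable on bounded treewidth.

Some questions remain open. We have not optimised the constant $30$, and we do not know the complexity on trees. The two arguments compared in our reductions are both rejected, so the exact complexity of comparing two accepted arguments is not settled here. Finally, our general lower bound uses both axioms, which are sufficient but not necessary for refinement. It would be interesting to know what Pareto-efficiency costs by itself.

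\section*{Appendix}

\subsection*{Social Ranking}

\begin{proof}[Proof of Proposition~\ref{prop:least}]
First, each relation $\unrhd_k$ is transitive. Let $a\unrhd_k b\unrhd_k c$ for distinct $a,b,c$, and let $Z\subseteq S\setminus\{a,c\}$. If $b\notin Z$, then $\rank_k(Z+a)\le\rank_k(Z+b)\le\rank_k(Z+c)$. If $Z=Z'+b$ with $b\notin Z'$, then
\[
\rank_k(Z'+a+b)\le\rank_k(Z'+a+c)\le\rank_k(Z'+b+c).
\]
Also, $a\unrhd_k b$ implies $a\unrhd_j b$ for all $j\le k$. So if $a\rhd_k b$ and $b\rhd_l c$, then for $j=\min(k,l)$ we have $a\unrhd_j b\unrhd_j c$ with at least one strict step, and thus $a\rhd_j c$. The union of the relations $\rhd_k$ is therefore transitive and irreflexive. Hence $\TP$ yields a partial order, and this union is its strict part.

Let $w$ be the largest rank in $\sqsupseteq$. The premise of Pareto-efficiency says that $a\rhd_w b$, so $\TP$ satisfies this axiom. If $a\rhd_k b$ for some $k$, then we may assume $k\le w$, since $\rank_k=\rank_w$ for $k\ge w$. For $k\le w$, the change from $\sqsupseteq$ to $\sqsupseteq^*$ in Independence from the worst set leaves $\rank_k$ unchanged. So $\TP$ satisfies that axiom as well.

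Finally, let $\xi$ satisfy both axioms, and let $a\rhd_k b$ with $k\le w$. Define $X\sqsupseteq'Y$ iff $\rank_k(X)\le\rank_k(Y)$. The members of a longest $\sqsupset$-chain have the ranks $1,\dots,w$. So the rank function of $\sqsupseteq'$ is $\rank_k$, and its largest rank is $k$. Pareto-efficiency gives $a\succ b$ for $\sqsupseteq'$. Independence from the worst set, applied to the change from $\sqsupseteq'$ to $\sqsupseteq$, gives $a\succ b$ for $\sqsupseteq$.
\end{proof}

\subsection*{Computing Argument-ranking Semantics Defined via Social Rankings}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Take new variables $r_1,\dots,r_q$. By the Cook--Levin construction, we can compute a 3-CNF formula with auxiliary variables such that an assignment $(\alpha,r_1,\dots,r_q)$ extends to a model iff $f_\iota(\alpha)\ge r_1+\dots+r_q$.

Replace each clause $l_1\vee l_2\vee l_3$ by the \emph{hard} constraints $(l_1,l_2,v)$ and $(\neg v,l_3,0)$, where $v$ is new. Some value of $v$ satisfies both iff the clause is true. Add a \emph{soft} constraint $(r_i,0,0)$ for each $i$. For each $s\in U$, add the hard constraint $(s,\neg s,0)$, which is always satisfied, so that $s$ occurs.

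Next, replace the occurrences of each variable $s$ by distinct copies $s^1,\dots,s^j$, where $s^1=s$. Add the hard constraints $(\neg s^i,s^{i+1},0)$ for $1\le i\le j$, where $s^{j+1}=s^1$. They form a cycle of implications, so they hold iff all copies agree. Each copy now has three entries. Let each constant entry belong to a new variable of its own. All variables outside $U$ are inner.

Give the soft constraints multiplicity $1$ and the hard constraints multiplicity $q+1$. Let $c$ be the total multiplicity of the hard constraints. Since $f_\iota(\alpha)\ge0$, every $\alpha$ has an extension that satisfies all hard constraints. The best such extension has the value $c+f_\iota(\alpha)$. Any other extension has a value of at most $c-(q+1)+q<c$. So $\val(\alpha)=c+f_\iota(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vi}]
Find a suitable deletion set by exhaustive search, and let $X$ be this set together with the two arguments to be compared. Consider a tuple of one or two sets of arguments. The \emph{type} of a connected component $D$ of $F-X$ is the isomorphism type of the AF induced by $D\cup X$, with $X$ fixed pointwise and with the intersections of $D$ with the sets of the tuple marked. The number of types is bounded in terms of $c$.

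The \emph{profile} of the tuple records its intersections with $X$ and the number of components of each type. There are polynomially many profiles. By dynamic programming over the components, we can compute in polynomial time how many tuples have each profile, and a representative of each profile that occurs. Two tuples with the same profile are related by an automorphism of $F$, and automorphisms preserve $\sqsupseteq^\tau$.

Form a directed graph on the profiles of single sets, with an arc from $\Pi$ to $\Pi'$ if $E\sqsupset^\tau E'$ for some sets with these profiles. The arcs can be read off from the representatives of the profiles of pairs. If there is such an arc, then applying automorphisms shows that every set with profile $\Pi'$ has a better set with profile $\Pi$. So every walk ending in the profile of a set $E$ lifts to a chain ending in $E$, and every chain gives a walk. The graph is therefore acyclic, and $\rank(E)$ is the number of vertices on a longest path ending in the profile of $E$.

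The profile of a set also determines which of the two given arguments it contains. Adding up the numbers of sets per profile thus yields both lex-cel vectors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tw}]
Sets that are tied under $\tau$ have the same defect tuple and are both maximal or both not maximal. So they have the same key. If $E\sqsupset^\tau E'$, then $E'$ is not maximal. Either $E$ is maximal, or the first entry in which the defect tuples differ is smaller for $E$. In both cases $E$ has the smaller key. The maximal sets of $\tau^\#$ are the sets with key $(0)$, which are the maximal sets of $\tau$. Thus $\tau^\#$ satisfies $\sigma$-generalisation, and $\sigma$-Refinement follows from the results of \citet{BBMS25} recalled in Section~\ref{sec:social}.

For the algorithm we use the following theorem \citep{ALS91,CMR01}. Fix a bound on the treewidth and a monadic second-order formula whose free variables $X_1,\dots,X_r$ range over sets of vertices or edges of a labelled directed graph. Then one can compute in polynomial time, for all $n_1,\dots,n_r$, the number of satisfying assignments with $|X_i|=n_i$ for each $i$.

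Each entry of the defect tuple of $E$ is definable from $E$ in monadic second-order logic. For $DN(E)$, this follows from the description of $\mathcal F^*(E)$ as a least closed set in Definition~\ref{def:rankings}. Hence the relation $\sqsupset^\tau$ and maximality are definable too. Take $E$ and the entries of its defect tuple as the free variables, and mark an argument $a$ by a label. The theorem gives the number of maximal sets containing $a$ and, for each other key, the number of sets with that key containing $a$. The ranks of $\tau^\#$ are the positions of the occurring keys in increasing order. Comparing these counts for two arguments lexicographically therefore decides $\Cmp(\lex,\tau^\#)$.
\end{proof}

\end{document}
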